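# ADDING EXPERTS CAN DESTABILIZE AN ADAPTIVE CONTROLLER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar proposed an adaptive controller that treats parameter vectors as experts, starting from a uniform prior. His logarithmic bound on the cumulative prediction error survives when further experts are added. We show that stability need not survive, even without noise.

Consider a minimal linear plant, and a compactly supported prior whose density near the true parameter is bounded above and below. We prove that the normalized prediction errors tend to zero, for all inputs (bounded or not) and all of Kumar's update rules, if and only if the radial projection of the prior from the true parameter has a bounded density. We also give two closed loop examples. For a specially chosen plant, prior and initial condition, two extra experts make the regulator burst with exponentially growing amplitude. For every minimal, strictly minimum phase plant, one extra expert makes the output unbounded for a suitable convergent reference.

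**Key words.** Adaptive control, prediction with expert advice, prior distributions, instability

## 1. Introduction.

Kumar [5] turned the weighting method of Littlestone and Warmuth [6] and Cesa-Bianchi *et al.* [1] into a certainty equivalence controller. He showed that its normalized prediction errors sum to $O(\ln T)$ over $T$ steps, and then inferred stability from the Key Technical Lemma of Goodwin and Sin [4].

The logarithmic bound needs only enough prior mass near the true parameter. One may add nominal models, or models of lower order, at the cost of a constant. We ask how far the stability result extends in this direction.

Theorem 1 identifies the priors for which the normalized errors always tend to zero, as the Key Technical Lemma requires. It is an exact criterion for minimal plants, arbitrary inputs, and priors with a density bounded above and below near the true parameter. Adding one wrong expert to the uniform prior violates it, and so does mixing in lower model orders.

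Theorem 2 gives one strictly minimum phase plant, prior and initial condition for which the logarithmic bound holds and the regulated output is exponentially unbounded. The last step of [5] therefore needs more than that bound. Its conclusion is nevertheless correct for the uniform prior, by Theorem 1. Theorem 3 gives an instability in tracking, with a specially chosen reference, for every minimal, strictly minimum phase plant.

The mechanism is that a wrong expert builds up a lead over the continuum of nearly correct ones, and is slow to lose it. In statistics this is the "catch-up phenomenon" of van Erven, Grünwald and de Rooij [3]. That a predictor can converge on average without converging is also known; see Ryabko and Hutter [10]. Later work on absolute error includes a logarithmic bound for related density updates [7] and bounds independent of $T$ for a different algorithm [11]. The classical instabilities of Egardt [2] and Rohrs *et al.* [8] use disturbances or unmodeled dynamics, which are absent here. We know of no earlier characterization of the priors, or noise-free instability, for this scheme.

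## 2. System Description.

For $t\ge0$ the plant is
$$y(t+1)=\phi^T(t)\theta^\circ,\qquad \phi(t)=(y(t),\dots,y(t-p+1),u(t),\dots,u(t-p+1))^T,$$
with $\theta^\circ=(a_1,\dots,a_p,b_1,\dots,b_p)^T$. Put $d=2p$, $m=d-1$, and
$$A(z)=z^p-\sum_{i=1}^p a_iz^{p-i},\qquad B(z)=\sum_{i=1}^p b_iz^{p-i}.$$
The plant is *minimal* if $A$ and $B$ are coprime. It is *strictly minimum phase* if $b_1\ne0$ and the zeros of $B$ lie in the open unit disc. In that case, solving for $u(t)$ gives
$$\phi(t)=\mathcal A\phi(t-1)+\mathcal B\,y(t+1),\tag{2.1}$$
where the matrix $\mathcal A$ contracts some norm $\|\cdot\|_{\mathcal A}$ by a factor $a<1$.

The objective is to follow a bounded reference $y^*$ with bounded input. The problem in [5] is regulation, $y^*\equiv0$.

We write $c,C$ for positive constants that may change from line to line, and $\asymp$ for equality up to such factors.

## 3. The Adaptive Controller with a General Prior.

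Let the prior $\pi$ be a finite measure on $\{\|\theta\|\le R\}$, where $R\ge1$. We often use $v=\theta-\theta^\circ$ as the variable. Throughout, $\pi$ is *regular*: on some ball $S_\rho=\{\|v\|\le\rho\}$ it has a density bounded above and below by positive constants.

Let $n(t)=1+2R\|\phi(t)\|$ and $\psi(t)=\phi(t)/n(t)$. At step $t$, expert $v$ suffers the loss
$$|y(t+1)-\phi^T(t)\theta|/n(t)=|\psi^T(t)v|\le1.$$
Fix $0<\mu<1$. Following [5], set $q(0,v)=1$ and $q(t+1,v)=F(t,v)q(t,v)$, where
$$(1-\mu)^{|\psi^T(t)v|}\le F(t,v)\le1-\mu|\psi^T(t)v|.\tag{3.1}$$
A *rule* is any causal, measurable choice of such $F$. The two *extreme rules*, which are the examples in [5], always use the upper bound or always use the lower bound. With $\eta=-\ln(1-\mu)$, every rule satisfies
$$e^{-\eta h_t(v)}\le q(t,v)\le e^{-\mu h_t(v)},\qquad h_t(v):=\sum_{s<t}|\psi^T(s)v|.\tag{3.2}$$

The estimate $\hat\theta(t)$ is the mean of $\theta$ under $q(t,\cdot)\pi$, normalized to mass one. The control is chosen so that
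$$\phi^T(t)\hat\theta(t)=y^*(t+1).\tag{3.3}$$
This determines $u(t)$ when $\hat b_1(t)\neq0$. The normalized prediction error is $e(t)=\psi^T(t)(\theta^\circ-\hat\theta(t))$.

Kumar's bound holds for every regular prior:
$$\sum_{t<T}|e(t)|\le C+\frac d\mu\ln\Big(1+\sum_{t<T}\|\psi(t)\|\Big).\tag{3.4}$$
His proof applies unchanged. By Jensen's inequality, step $t$ multiplies the total mass by at most $1-\mu|e(t)|$. On the other hand, the ball of radius $r=\rho/(1+\sum_{t<T}\|\psi(t)\|)$ about $\theta^\circ$ retains mass at least $cr^d$.

Our criterion is the *cone condition*:
$$\pi(\Gamma)\le C\operatorname{vol}(\Gamma\cap S_\rho)\quad\text{for every Borel cone }\Gamma\text{ with apex }v=0.\tag{C}$$
Equivalently, the image of $\pi$ under $v\mapsto v/\|v\|$ has a bounded density on the sphere.

**Example 1.** Every prior with a bounded density satisfies (C). This includes the prior of [5], which is uniform on the ball $\Theta$ of unit volume centered at the origin. Condition (C) persists if one adds surface measure on a bounded piece of a hyperplane that misses $\theta^\circ$. □

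**Example 2.** Condition (C) fails if $\pi$ has an atom, or more generally charges a set of Hausdorff dimension less than $d-1$, since the cone over such a set has zero volume. The models of order less than $p$ form such a set. □

**Example 3.** Let the density be $\asymp\|\theta-\theta'\|^{-\gamma}$ near a point $\theta'\ne\theta^\circ$, and bounded elsewhere. Integration along rays shows that (C) holds exactly when $\gamma<1$. □

## 4. The Analysis.

We begin with the estimator under arbitrary inputs, and then close the loop.

### 4.1. The estimator.

**Lemma 1.** *Under (C), there is a constant $C_0$ such that $h_t(\hat\theta(t)-\theta^\circ)\le C_0$ for all times, inputs and rules. Moreover, for each $\epsilon>0$, the number of times with $|e(t)|>\epsilon$ is bounded independently of the input and the rule.*

*Proof.* Consider the norm $g(v)=\|v\|/\rho+h_t(v)$, and let $V=\operatorname{vol}\{g\le1\}$. We claim that
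$$\pi\{g\le r\}\le CVr^d\qquad(r>0).$$
For the part inside $S_\rho$ this follows from regularity. The part outside lies in the cone $\Gamma=\{\rho g(v)\le r\|v\|\}$. Since $\Gamma\cap S_\rho\subset\{g\le r\}$, condition (C) proves the claim.

On the support of $\pi$ we have $g-h_t\le2R/\rho$. Also $\{g\le1\}\subset S_\rho$. Hence (3.2) gives
$$\int gq\,d\pi\le CV\sum_{j\ge1}j^{d+1}e^{-\mu(j-1)},\qquad\int q\,d\pi\ge cV.$$
The first assertion follows by Jensen's inequality.

The second is a counting argument of the "eluder" type [9]. Cover $\{\|\theta\|\le R\}$ by finitely many sets of diameter at most $\epsilon$. Suppose $|e|>\epsilon$ at $N+1$ times whose estimates lie in the same set. Since $\|\psi\|\le1/2$, at the last of these times $h_t(\hat\theta(t)-\theta^\circ)\ge N\epsilon/2$. So $N\le2C_0/\epsilon$. □

For the converse, suppose that the plant is minimal and (C) fails. We want to eliminate all experts outside a thin, heavy tube through $\theta^\circ$. The difficulty is that the regressors must come from the plant. Define
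$$Q_v(z)=B(z)\sum_{i=1}^pv_iz^{p-i}+A(z)\sum_{i=1}^pv_{p+i}z^{p-i}.$$
By coprimeness, $v\mapsto Q_v$ is an isomorphism onto the real polynomials of degree at most $m$.

Let $z$ also denote the forward shift. Any real sequence $\xi$ gives a trajectory $y=z^{p-1}B(z)\xi$, $u=z^{p-1}A(z)\xi$ of the plant, along which
$$\phi^T(t)v=(Q_v(z)\xi)(t).\tag{4.1}$$
Thus $\phi(t)$ is an invertible linear function of the window $(\xi(t),\dots,\xi(t+m))$. From any current regressor, a suitable input continues $\xi$ in any way we please.

For $z_0=1,\dots,d$, scale the functional $v\mapsto Q_v(z_0)$ by a positive factor so that its norm is $1/(2R)$. These $d$ functionals are independent. So there is $\epsilon_0>0$ such that at every $v\notin S_\rho$ one of them has modulus at least $\epsilon_0$.

For each such functional $L$, map the restriction of $\pi$ to $\{|L|\ge\epsilon_0\}$ into the hyperplane $P=\{L=1\}$ by $v\mapsto v/L(v)$. The image $\sigma$ has compact support. On bounded parts of $P$, area is comparable to solid angle. Hence, if all $d$ images had bounded densities, (C) would hold. Fix $L(v)=c_0Q_v(z_0)$ for which $\sigma$ has no bounded density, and write $|K|$ for the area of $K\subset P$.

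Set
$$G_v(z)=c_0z^mQ_v(z_0+1/z).$$
Its coefficient of $z^m$ is $L(v)$, so $P$ is identified with the real monic polynomials of degree $m$.

A *block* is a finite string of values of $\xi$. Its regressors are those whose windows lie inside it. Call a seminorm $g$ *realizable* if it equals $\sum|\psi^Tv|$, summed over the regressors of at most $m$ blocks.

**Lemma 2.** *Let $\lambda_1,\dots,\lambda_m\notin\{0,-1/z_0\}$ be distinct and closed under conjugation, with the nonreal ones in a compact set $J\subset\mathbb C\setminus\mathbb R$. Let $\gamma_j\ge1$ be weights that agree on conjugate pairs. Then there is a realizable $g$ with*
$$C_J^{-1}g(v)\le\sum_j\gamma_j|G_v(\lambda_j)|\le C_J\,g(v),$$
*where $C_J$ depends on the $\lambda_j$ only through $J$, and not on the weights.*

*Proof.* Put $\zeta=z_0+1/\lambda_j\ne0$, so that $G_v(\lambda_j)=c_0\lambda_j^mQ_v(\zeta)$.

If $\lambda_j$ is real, use a block $\xi(t)=M\zeta^t$. By (4.1), its total loss is a multiple of $|G_v(\lambda_j)|$. The multiple is continuous in $M$ and vanishes at $M=0$. It is arbitrarily large for a long block with large $M$. So it can be made equal to $\gamma_j$.

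For a conjugate pair, use $\xi(t)=M\operatorname{Re}\zeta^t$ with $2\lceil\gamma_j\rceil$ regressors. Uniformly over $J$,
$$|\operatorname{Re}w|+|\operatorname{Re}\zeta w|\asymp|w|\qquad(w\in\mathbb C).$$
For large $M$ we therefore have $n(t)\asymp\|\phi(t)\|\asymp M|\zeta|^t$ throughout the block. Since $\phi^T(t)v=M\operatorname{Re}(\zeta^tQ_v(\zeta))$, any two consecutive losses sum to $\asymp|G_v(\lambda_j)|$. □

**Lemma 3.** *For every $N$ there are a realizable $g$ and a point $w_0\in P$, within distance one of the support of $\sigma$, such that $g(w_0)=0$, the set $K=\{w\in P:g(w)\le1\}$ is bounded, and*
$$\sigma(K)\ge N\big(|K|+e^{-\mu\rho/(2\operatorname{diam}K)}\big).\tag{4.2}$$

*Proof.* Suppose first that $\sigma$ has a density, which must be essentially unbounded. Choose a Lebesgue point $w_0$ where it exceeds $2N$ and where the roots of $G_{w_0}$ are distinct and avoid $0,-1/z_0$. The conditions on the roots exclude only a null set. Apply Lemma 2 to these roots with $\gamma_j=1/\delta$. Since $\sum_j|G_v(\lambda_j)|$ is a norm on $\ker L$, the set $K$ lies between balls of radii $c\delta$ and $C\delta$ about $w_0$. Hence (4.2) holds for small $\delta$.

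Otherwise there is a compact set $E$ in the support of $\sigma$ with $|E|=0<\sigma(E)$. Passing to a compact subset, we may assume that all nonreal roots of polynomials in $E$ stay a fixed distance from the real axis.

Give $P$ the metric obtained by matching roots so as to minimize their largest displacement. This metric induces the usual topology. Let $D(w,\delta)$ denote its closed balls, and $E_\delta$ the $\delta$-neighborhood of $E$. Take a maximal subset of $E$ with mutual distances greater than $\delta$. Its $\delta$-balls cover $E$, and its $\delta/2$-balls are disjoint. So some $w\in E$ satisfies
$$\frac{\sigma(D(w,\delta))}{|D(w,\delta/2)|}\ge\frac{\sigma(E)}{|E_\delta|},\tag{4.3}$$
and the right side tends to infinity as $\delta\to0$.

Move the roots of $G_w$ horizontally by at most $\delta/4$, moving conjugates together. For small $\delta$, doing this one root or pair at a time yields points $\lambda_j\notin\{0,-1/z_0\}$ at mutual distances at least $c_1\delta$, where $c_1=1/(8m)$. The nonreal ones lie in a compact set $J$ independent of $\delta$. Let $w_0\in P$ have these roots, and define a norm on $\ker L$ by
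$$\|v\|_*=\sum_j\left|\frac{G_v(\lambda_j)}{G_{w_0}'(\lambda_j)}\right|.$$
We claim that, for some $C_1$ depending only on $m$,
$$\{\|v\|_*<c_1\delta/3\}\subset D(w,\delta/2)-w_0,\qquad D(w,\delta)-w_0\subset\{\|v\|_*\le C_1\delta\}.\tag{4.4}$$

For the first inclusion, use the partial fraction expansion
$$\frac{G_v(z)}{G_{w_0}(z)}=\sum_j\frac{G_v(\lambda_j)}{G'_{w_0}(\lambda_j)(z-\lambda_j)}.\tag{4.5}$$
Its modulus is below one on each circle $|z-\lambda_j|=c_1\delta/3$. By Rouché's theorem, $G_{w_0+v}$ has one root inside each circle, as required. For the second inclusion, any $w'\in D(w,\delta)$ satisfies
$$|G_{w'}(\lambda_j)|\le2\delta\prod_{i\ne j}(|\lambda_j-\lambda_i|+2\delta)\le2\delta(1+2/c_1)^{m-1}|G'_{w_0}(\lambda_j)|.$$

Apply Lemma 2 with $\gamma_j=(C_JC_1\delta|G'_{w_0}(\lambda_j)|)^{-1}$, which is at least one for small $\delta$. Then
$$D(w,\delta)\subset K\subset w_0+\{\|v\|_*\le C_J^2C_1\delta\}.$$
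By (4.4) and scaling, $|K|\le C|D(w,\delta/2)|$. So (4.3) gives $\sigma(K)/|K|\to\infty$.

Finally, (4.5) and the separation of the $\lambda_j$ give $c\|v\|\le\|v\|_*\le C\delta^{1-m}\|v\|$. Thus $\operatorname{diam}K\le C\delta$ and $|K|\ge c\delta^{m^2}$. The exponential term in (4.2) is therefore $o(|K|)$, and $\|w_0-w\|\le C\delta$. □

**Theorem 1.** *Let $\pi$ be regular.*

*(i) If (C) holds, then $e(t)\to0$ for every input and rule. If also the plant is strictly minimum phase and $y^*$ is bounded, then every solution of (3.3) is bounded and has $y(t)-y^*(t)\to0$.*

*(ii) If (C) fails and the plant is minimal, then from every initial condition there are an input, possibly unbounded, and a rule for which $\limsup|e(t)|>0$.*

*(iii) If, in (ii), $\pi$ has a bounded density outside a compact convex set not containing $\theta^\circ$, then one input gives $\limsup|e(t)|>0$ for every rule.*

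Part (iii) covers a bounded density plus one wrong expert, or plus any nonzero measure on the models of lower order.

*Proof.* (i) Lemma 1 gives $e(t)\to0$. The rest is the argument of the Key Technical Lemma. By (3.3) and (2.1),
$$y(t+1)-y^*(t+1)=n(t)e(t),\qquad n(t)\le C\big(1+\max_{s\le t+1}|y(s)|\big).$$
Once $C|e(t)|\le1/2$, a new maximum of $|y|$ cannot exceed $1+2\sup|y^*|$. So $y$ and $n$ are bounded, and $n(t)e(t)\to0$.

(ii) The points $w_0$ of Lemma 3 have norm at most $R_1=1+2R/\epsilon_0$. Put $\epsilon=\min\{\epsilon_0,\rho/(2R_1)\}$. It suffices to show that every finite history $\phi(0),\dots,\phi(t_0)$ can be continued to produce an error of size at least $\epsilon/6$.

On the support of $\pi$ we have $|L|\le1-\rho/(2R)$, because $\|\theta^\circ\|\le R-\rho$. By strict convexity of $(1-\mu)^x$, there is an integer $j$ such that
$$\left(\frac{1-\mu x}{(1-\mu)^x}\right)^j\ge3\qquad\text{for }\ \frac\epsilon2\le x\le1-\frac\rho{2R}.\tag{4.6}$$

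Append to $\xi$ the blocks given by Lemma 3. Then append a test block $\xi(t)=Mz_0^t$, $M>0$, with $j+1$ regressors of norm at least one, occurring at times $t_1,\dots,t_1+j$. At these times,
$$\psi^T(t)v=\kappa_tL(v),\qquad 1/2\le\kappa_t\le1.$$
At most $d^2$ windows straddle a junction. Hence, on the support of $\pi$,
$$ce^{-\eta g(v)}\le q(t_1,v)\le e^{-\mu g(v)}.$$
Constants may now depend on $t_0$, but not on $N$.

Let $\nu=q(t_1,\cdot)\pi$. If $v$ is in the support and $v/L(v)\in K$, then $g(v)\le1$. So $\nu$ has total mass at least $c\sigma(K)$.

Write $v=L(v)w_0+v'$ with $v'\in\ker L$. Then $g(v)=g(v')\ge\|v'\|/\operatorname{diam}K$, and so
$$\nu\{\|v'\|>\rho/2\}\le Ce^{-\mu\rho/(2\operatorname{diam}K)}.$$
The remaining points with $|L(v)|<\epsilon$ lie in $S_\rho$, where $\pi$ has a bounded density. Their $\nu$-mass is at most
$$C\int_{\ker L}e^{-\mu g(v')}dv'=C\,m!\,\mu^{-m}|K|.$$
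By (4.2), the set $\{|L|<\epsilon\}$ carries a fraction at most $C/N$ of $\nu$. After $j$ more steps the fraction is at most $Ce^{\eta j}/N$.

Discard this set for the moment. Let $I_+$ and $I_-$ be the integrals of $|L|$ over $\{L\ge\epsilon\}$ and $\{L\le-\epsilon\}$ that would result from $j$ test steps under the lower bound in (3.1). By symmetry assume $I_+\ge I_-$. Use the upper bound instead on $\{L>0\}$. By (4.6), this replaces $I_+$ by some $I\ge3I_-$. The total mass is at most $(I+I_-)/\epsilon$, so the mean of $L$ is at least
$$\epsilon\,\frac{I-I_-}{I+I_-}\ge\frac\epsilon2.$$
For large $N$, restoring the discarded set leaves the mean at least $\epsilon/3$. Hence $|e(t_1+j)|\ge\epsilon/6$.

(iii) Take $\rho$ small enough at the outset that the convex set lies in $\{\ell^Tv>\rho\}$ for a unit vector $\ell$. Suppose $\ell^Tw_0\le0$; the other case is symmetric. Points with $L(v)\ge0$ and $\|v'\|\le\rho/2$ lie outside the convex set, so the estimate for a bounded density applies to them too. All but a fraction $C/N$ of $\nu$ therefore lies in $\{L\le-\epsilon\}$. For large $N$ this gives $|e(t_1)|\ge\epsilon/6$, whatever the rule. □

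### 4.2. Regulation.

The input in Theorem 1(ii) was ours to choose. In the next example the regulator generates a harmful input by itself.

**Theorem 2.** *Let $p=2$, $R=1$ and $y^*\equiv0$. Fix $0<\mu<1$ and either extreme rule. There exist*

- *a minimal, stable, strictly minimum phase plant in the interior of $\Theta$, with $b_1>0$;*
- *a regular prior consisting of two atoms and a density bounded above and below on a ball containing $\Theta$;*
- *an initial condition;*

*such that $\hat b_1(t)>0$ for all $t$, the bound (3.4) holds, and*
$$\limsup_{t\to\infty}\frac1t\ln|y(t)|>0.$$
*Without the two atoms, $\hat\theta(t)=\theta^\circ$ for all $t$.*

*Proof.* We will choose a large $\Lambda\ge1$, then $\beta\in[1/2,1)$ close to one, and then a large $H$. In this proof, $c$, $C$ and all implied constants depend only on $\mu$. Each estimate is asserted for $H$ sufficiently large, given $\Lambda$ and $\beta$.

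*Step 1: The loop.* Let $b=1/10$, and consider
$$y(t+1)=b\big(u(t)-\beta u(t-1)\big),\qquad y(0)=y(-1)=0,\quad u(-1)=w\ge1.$$
The continuous part of the prior has mass one and density proportional to $e^{-H\|v\|}$ on $\|v\|\le0.85$. Since $\Theta$ has radius $0.67\ldots$ and $\|\theta^\circ\|<0.15$, this ball contains $\Theta$ and lies in $\{\|\theta\|\le1\}$. Add mass $1/2$ at $\theta'=-\theta^\circ$ and mass $e^{-H}$ at $\theta''=(0,0,0,-b)^T$.

Let $Z_t,W_t,E_t$ be the current masses of the continuous part, $\theta'$ and $\theta''$, and put $\omega_t=W_t/Z_t$. Write the rule as $F=f(|\psi^Tv|)$. Because it is even in $v$, the continuous part always has mean $\theta^\circ$. Thus
$$\hat\theta(t)=\frac{(Z_t-W_t)\theta^\circ+E_t\theta''}{Z_t+W_t+E_t}.$$
As long as $\omega_t<1$, we have $\hat b_1(t)>0$, and (3.3) becomes
$$u(t)=(\beta+r_t)u(t-1),\qquad y(t+1)=br_tu(t-1),\qquad r_t=\frac{E_t}{Z_t-W_t}.\tag{4.7}$$
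It follows that $0<u(t)\le\|\phi(t)\|\le3u(t)$. Define
$$x_t=u(t)/n(t)\asymp\min\{1,u(t)\},\qquad X_t=H+\sum_{0\le s<t}x_s.$$
The loss of $\theta'$ is $2bx_tr_t/(\beta+r_t)$. That of $\theta''$ is $bx_t(1+r_t)/(\beta+r_t)\ge bx_t$. Hence
$$E_t\le e^{-\mu bX_t}.\tag{4.8}$$

While the input decays along the zero dynamics, $\theta'$ is almost never wrong, so $\omega_t$ rises. When $\omega_t$ nearly reaches one, the input jumps. This penalizes $\theta'$ by only a fixed factor, and starts a longer decay. We will choose $w$ so that this repeats forever.

*Step 2: The schedule.* Put $\alpha=f(b)\in(0,1)$, and
$$Y_k=\frac{H^4\alpha^{-k}}{(H+k)^3},\qquad t_0=-1,\qquad t_{k+1}=t_k+\lceil\Lambda Y_k\rceil.$$
Then $Y_0=H$ and $\alpha^{-1/2}\le Y_{k+1}/Y_k\le\alpha^{-1}$. Consequently $H+t_{k+1}\le C\Lambda Y_k$.

Call step $t$ *quiet* if $\omega_t<1$ and $r_t\le\bar r_t:=(H+t)^{-2}$. For $k\ge1$, call step $t_k$ a *jump* if
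$$\omega_{t_k}<1,\qquad u(t_k-1)\le1,\qquad u(t_k)\ge2^k.$$
The trajectory is *on schedule at $t$* if, among the steps $0\le s<t$, those at $t_1,t_2,\dots$ are jumps and the rest are quiet.

A quiet step multiplies $u$ by at most $(1+\beta)/2$. So, if $u(t_k)\ge1$, any run of quiet steps immediately after $t_k$ has
$$\sum x_s\le C\,\frac{1+\ln u(t_k)}{1-\beta}.\tag{4.9}$$

*Step 3: Estimates on schedule.* Suppose the trajectory is on schedule at $t$, where $t_k<t\le t_{k+1}$. Call $s$ *ordinary* unless it equals $t_j$, $t_j+1$ or $t_j+2$ for some $j\ge1$. By (4.7), ordinary steps before $t$ have
$$\psi(s)=x_s\big(\chi+O(\bar r_s)\big),\qquad\chi=(0,0,1,1/\beta)^T.$$
At times $t_j$, $t_j+1$, $t_j+2$, the vector $\psi$ equals, up to factors $\asymp1$ and errors $O(2^{-j}+\bar r_{t_j})$,
$$(0,0,1,0)^T,\qquad(b,0,\beta,1)^T,\qquad(0,b,\beta^2,\beta)^T.$$
Together with $\chi$, these vectors have determinant $\pm b^2/\beta$. All the errors sum to $O(1)$.

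For $1\le j<k$, step $t_j+3$ is ordinary and has $x_{t_j+3}\ge c$. So $H$ plus the sum of $x_s$ over ordinary $s<t$ is $\asymp X_t$, and $X_t\ge c(H+k)$. Therefore
$$H\|v\|+h_t(v)\asymp X_t|\chi^Tv|+(H+k)\|v^\perp\|,$$
where $v^\perp$ is the component of $v$ orthogonal to $\chi$.

Use the coordinates $X_t\chi^Tv$ and $(H+k)v^\perp$. By (3.2), the function $e^{-H\|v\|}q(t,v)$ is then bounded below on a fixed neighborhood of zero, and above by a fixed exponentially decaying function. Hence
$$Z_t\asymp\frac{H^4}{X_t(H+k)^3}.\tag{4.10}$$
Let $\langle\cdot\rangle$ denote the average under the current continuous part. The same coordinates give $\langle|\chi^Tv|\rangle\le C/X_t$, and $c/X_t\le\langle|\ell^Tv|\rangle\le C/H$ for every unit vector $\ell$. Since $\mu x\le1-f(x)\le\eta x$, we obtain, when $\omega_t<1$,
$$\frac{cx_t}{H+t}\le1-\frac{Z_{t+1}}{Z_t}\le\frac CH.\tag{4.11}$$
If step $t$ is quiet and ordinary, we also have
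$$1-Z_{t+1}/Z_t\le C(x_t/X_t+\bar r_t).\tag{4.12}$$

The loss of $\theta'$ is at most $x_s\bar r_s$ at a quiet step. At the $j$th jump it is $b+O(2^{-j})$, and at least $b/7$. Since $\ln f$ is Lipschitz, $W_t\asymp\alpha^k$. With (4.10), this gives
$$\omega_t\asymp X_t/Y_k.\tag{4.13}$$

By (4.8) and (4.10),
$$E_t/Z_t\le CX_t^4e^{-\mu bX_t}\le e^{-\mu bX_t/2}\le1/2.$$
A jump has $r_{t_k}\ge1$, and hence $\omega_{t_k}\ge1/2$. Applying (4.13) at time $t_k$, we conclude that
$$X_t\ge cY_k,\qquad E_t/Z_t\le e^{-c_*Y_k},\tag{4.14}$$
where $c_*>0$ depends only on $\mu$. This also holds for $k=0$, because $X_t\ge H$.

*Step 4: Three properties.* We now fix $\Lambda$ and $\beta$.

**(P1)** *If the trajectory is on schedule at $t_{k+1}$ and $\omega_{t_{k+1}}\le1$, then $u(t_{k+1}-1)<1$.*

Otherwise $u\ge1$ throughout the preceding quiet run, so $X_{t_{k+1}}\ge c\Lambda Y_k$. Choose $\Lambda$ so large that this contradicts (4.13).

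Next choose $\beta$ with $\beta^\Lambda\ge e^{-c_*/2}$. In the setting of Step 3, if $\omega_t<1$, then $x_t\ge c\beta^{\Lambda Y_k}\ge ce^{-c_*Y_k/2}$. Together with (4.14) and $H+t\le C\Lambda Y_k$, this gives
$$E_t/Z_t\le x_t\bar r_t^{\,2}.\tag{4.15}$$

**(P2)** *If the trajectory is on schedule at $t$, with $\omega_t<1$ and $r_t=\bar r_t$, then $\omega_{t+1}>1$.*

Indeed, (4.15) gives $1-\omega_t\le x_t\bar r_t$. By (4.11),
$$\omega_{t+1}\ge\frac{(1-x_t\bar r_t)(1-\eta x_t\bar r_t)}{1-cx_t/(H+t)}>1.$$

**(P3)** *If the trajectory is on schedule at $t_k+1$ and $u(t_k)=2^k$, then $\omega_t<1$ and $r_t<\bar r_t$ for $t_k<t\le t_{k+1}$.*

Let $\gamma=\max\{1/2,f(b/7)\}<1$, and set $Z_{t_0}=1$. Then $W_t\le\gamma Z_{t_k}$ for $t>t_k$. Suppose the steps strictly between $t_k$ and $t$ are quiet. By (4.9), (4.11), (4.12) and (4.14),
$$\ln\frac{Z_{t_k}}{Z_t}\le\frac CH+\frac{C(k+1)}{(1-\beta)Y_k}\le\frac12\ln\frac1\gamma.$$
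The last inequality holds uniformly in $k$, since $Y_k\ge H\alpha^{-k/2}$. Hence $\omega_t\le\sqrt\gamma$, and (4.15) gives $r_t<\bar r_t$. Induction on $t$ proves (P3).

*Step 5: The initial condition.* We construct intervals $I_k=[w_k,w_k')$ with the following properties. For $w\in I_k$ the trajectory is on schedule at $t_k+1$. At $w=w_k$ we have $u(t_k)=2^k$, and $u(t_k)\to\infty$ as $w\uparrow w_k'$. Start with $I_0=[1,\infty)$.

Given $I_k$, put $\tau=t_{k+1}$. Let $U$ be the set of $w\in I_k$ for which
$$\omega_t<1\quad(t_k<t\le\tau),\qquad r_t<\bar r_t\quad(t_k<t<\tau).$$
This set is relatively open, and it contains $w_k$ by (P3). By (P1), $u(t_k)\le\beta^{t_k-\tau}$ on $U$, so $U$ stays away from $w_k'$. Its component containing $w_k$ is therefore $[w_k,w')$ for some $w'\in I_k\setminus U$.

For $t_k<t<\tau$ in turn, the inequality $E_t\le\bar r_t(Z_t-W_t)$ passes to the limit $w\uparrow w'$. Since $E_t>0$, each of these steps is well defined and quiet at $w'$. Also $\omega_\tau\le1$ there. By (P2), none of these steps has $r_t=\bar r_t$. As $w'\notin U$, we must have $\omega_\tau=1$ at $w'$.

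By (4.7), $u(\tau)\to\infty$ as $w\uparrow w'$. At $w_k$, (P1) and (P3) give $u(\tau)<1$. Let $w_{k+1}$ be the last point of $[w_k,w')$ at which $u(\tau)=2^{k+1}$, and set $I_{k+1}=[w_{k+1},w')$. By (P1), step $\tau$ is a jump throughout $I_{k+1}$.

The closure of $I_{k+1}$ is a compact subset of $I_k$. So some $w$ lies in every $I_k$, and its trajectory is on schedule forever.

*Step 6: Growth.* For this trajectory, (4.9) and (4.14) give
$$cY_k\le X_{t_{k+1}}\le H+\frac C{1-\beta}\sum_{j\le k}\big(1+\ln u(t_j)\big).$$
Since $Y_k$ grows geometrically, $\ln u(t_j)$ cannot be $o(Y_j)$. The theorem follows from $t_j+1\le C\Lambda Y_j$ and $y(t_j+1)\ge bu(t_j)/2$. □

### 4.3. Tracking.

Our second example uses the same extra expert for all plants. It is $\theta'=(1,0,\dots,0)^T$, which predicts that the output will not change.

**Theorem 3.** *Let the plant be minimal and strictly minimum phase. Let $\pi_0$ be a regular prior with bounded density, and form $\pi$ by adding any positive mass at $\theta'$. For every rule and initial condition, there are a reference with $y^*(t)\to1$ and a solution of (3.3) such that*
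$$0<\limsup_{t\to\infty}\frac{\ln|y(t)|}{(\ln t)^2}<\infty.$$
*Along this solution, $\hat b_1(t)$ has the sign of $b_1$ for all large $t$. This holds for all $t$ if $\pi_0$ charges only parameters with that sign.*

*Proof.* Let $Z_t$ and $\bar\theta(t)$ be the mass and mean of $q(t,\cdot)\pi_0$. Let $\omega_t$ be the current mass of the atom divided by $Z_t$. Then (3.3) reads
$$(1+\omega_t)\big(y^*(t+1)-1\big)=y(t+1)-1+\omega_t\big(y(t)-1\big)+\phi^T(t)\big(\bar\theta(t)-\theta^\circ\big).\tag{4.16}$$
At any step we may prescribe $u(t)$ and define $y^*(t+1)$ by this equation.

Start with a finite input that makes $h_t(v)\ge2C_0\|v\|/|b_1|$ for all $v$, where $C_0$ is the constant of Lemma 1 for $\pi_0$. This is possible by (4.1). From then on, $\|\bar\theta(t)-\theta^\circ\|\le|b_1|/2$. The assertions about signs follow from $\hat b_1=\bar b_1/(1+\omega_t)$. As in the proof of (3.4), $Z_t\ge ct^{-d}$, and so $|\hat b_1(t)|\ge ct^{-d}$.

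*Upper bound and recovery.* Let $\bar\phi$ be the equilibrium regressor with $y\equiv1$, and let $\Delta(t)=\|\phi(t)-\bar\phi\|_{\mathcal A}$. Consider any continuation with bounded reference. Fix $a'\in(a,1)$. For small $\epsilon$, (2.1) and $y(t+1)-y^*(t+1)=n(t)e(t)$ give
$$\Delta(t)\le a'\Delta(t-1)+C\big(\epsilon+|y^*(t+1)-1|\big)\qquad\text{if }|e(t)|\le\epsilon.\tag{4.17}$$
By (3.4), only $O(\ln T)$ steps up to time $T$ have $|e(t)|>\epsilon$. At each of them, (3.3) gives $1+\Delta(t)\le CT^d(1+\Delta(t-1))$. Hence
$$\max_{t\le T}\ln(1+\Delta(t))=O\big((\ln T)^2\big),$$
which is the asserted upper bound.

The interval $[T/2,T]$ also contains a run of at least $cT/\ln T$ steps on which (4.17) applies. Let $T\to\infty$ and then $\epsilon\to0$. This shows that if $y^*$ is eventually held at one, then $\liminf\Delta(t)=0$.

*The bursts.* We proceed in cycles. In the $k$th cycle, first hold $y^*$ at one until a time $T$ with $\Delta(T-1)\le1/k$. Then choose the input so that $y(t+1)=1$ for $T\le t<\tau$, where $\tau$ will be large.

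During this phase $\Delta(t)$ decays exponentially. By (4.16),
$$|y^*(t+1)-1|\le C/k+C\big|\psi^T(t)(\bar\theta(t)-\theta^\circ)\big|.\tag{4.18}$$
The atom suffers no loss after the first step of the phase. Meanwhile $h_\tau(v)\ge c(\tau-T)|\bar\phi^Tv|-C$ on the support of $\pi_0$, so $Z_\tau\le C/(\tau-T)$. We can thus choose $\tau\ge k$ with $\omega_\tau\ge\sqrt\tau$.

Choose $u(\tau)$ so that $y(\tau+1)=2$. By (4.16), $|y^*(\tau+1)-1|\le C/\sqrt\tau$. Now hold $y^*$ at one for $J=\lfloor(\ln\tau)/(4\eta)\rfloor$ steps, and then start the next cycle.

Put $M_t=\max_{\tau<s\le t}|y(s)-1|$. By (2.1), $\|\phi(t)\|\le CM_{t+1}$ for $t\ge\tau$. Hence (4.16) gives
$$\omega_t|y(t)-1|\le C_2M_{t+1}\qquad(\tau<t\le\tau+J),$$
with $C_2$ independent of the cycle. Since $\omega_{t+1}\ge e^{-\eta}\omega_t$, we have $\omega_t\ge\tau^{1/4}$ on this range. When $\tau^{1/4}>C_2$, induction shows that each step sets a new maximum, and that
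$$|y(\tau+J+1)-1|\ge(\tau^{1/4}/C_2)^J.$$
This proves the lower bound. Finally, the last term of (4.18) tends to zero by Lemma 1 applied to $\pi_0$. Hence $y^*(t)\to1$. □

## 5. Concluding Remarks.

The bound (3.4) does not distinguish an atom from the same mass spread over a tiny ball, but stability does. Spreading out the atoms in either example restores convergence, by Theorem 1.

The initial condition in Theorem 2 and the reference in Theorem 3 are finely tuned, and we do not claim that they are typical. In regulation it is also essential that $\hat b_1$ comes close to zero. If the plant is strictly minimum phase and $|\hat b_1|$ is bounded below, then (2.1) and (3.3) give
$$\ln\frac{1+\|\phi(t)\|_{\mathcal A}}{1+\|\phi(t-1)\|_{\mathcal A}}\le C|e(t)|-c\|\psi(t-1)\|.$$
Summing and using (3.4) yields $\sum\|\psi(t)\|<\infty$ for every regular prior. Thus (C), which is exact for the estimator, is not necessary in every closed loop. We leave open the exact condition for tracking all bounded references.
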